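# Optimal Sample Complexity for Noiseless Sparse Fourier Transforms of Bounded Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a function on $\mathbb Z_q^n$ has at most $S$ nonzero Fourier coefficients, each involving at most $t$ coordinates. Sparse Fourier algorithms recover it from about $St\log n$ evaluations, which is a factor $\log S$ above the counting bound. We remove this factor when evaluations are exact. For fixed prime $q$ and every $t$, we give a randomized adaptive algorithm that uses
$$O\Big(St\Big(1+\frac{\log(n/t)}{\log S}\Big)\Big)$$
evaluations and $\mathrm{poly}(S,n)$ arithmetic operations. The support and the complex coefficients are arbitrary. If $S$ is at most the number of admissible frequencies, the bound is optimal whenever $S\le n^{O(1)}$ or $t\ge 2\log_q S$. In the latter range, nonadaptive and deterministic algorithms need $\Omega(St\log(2n/t))$ evaluations. For fixed $t$, the result extends to every fixed $q$, prime or not, and gives the optimal $\Theta(S\log n/\log S)$. This is $O(S)$ when $S\ge n^{\Omega(1)}$. It also gives a polynomial-time, query-optimal algorithm for reconstructing weighted hypergraphs of any fixed rank.

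## I. Introduction

A function of length-$n$ sequences over $q$ letters has a Fourier expansion
$$f[\mathbf m]=\sum_{\mathbf k\in\mathbb Z_q^n}F[\mathbf k]\,\omega^{\langle \mathbf m,\mathbf k\rangle},\qquad \omega=e^{2\pi \mathrm i/q}.$$
The coefficient $F[\mathbf k]$ describes an interaction among the positions where $\mathbf k$ is nonzero. Models of biological sequences often have few interactions, each among few positions. Evaluating such a function can be expensive, so the number of evaluations is the main cost.

Erginbas, Kang, Aghazadeh and Ramchandran [1] introduced $q$-SFT, which recovers an $S$-sparse transform with random support from $O(Sn)$ noiseless evaluations. It aliases the spectrum into $O(S)$ bins and identifies the frequency in each bin by repeating the measurement at $n$ offsets. For prime $q$ and degree at most $t$, they observed that $2t\lceil\log_q n\rceil$ offsets from a BCH code identify an isolated frequency. They left the bounded-degree problem, and the possibility of more efficient algorithms for it, to future work.

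Better codes cannot improve this architecture much. An offset costs $\Theta(S)$ evaluations and reveals one letter about each isolated frequency, so an evaluation yields $O(1)$ bits about the support. Yet a sum of $S$ roots of unity can carry $\Theta(\log S)$ bits. We show how to extract information at that rate in polynomial time. In effect, the base of the logarithm in $St\log_q n$ changes from $q$ to $S$.

### A. Contribution

All results concern exact evaluations and fixed $q$.

- For prime $q$, we recover every $S$-sparse function of degree at most $t$ from $O(St(1+\log_S(n/t)))$ adaptive queries in polynomial time (Theorem 1). The constant does not depend on $t$.
- We prove a matching lower bound for polynomial sparsity, and for all sparsities when $t\ge2\log_qS$. In the latter range, the saving requires both adaptivity and randomness (Theorem 2 and Corollary 2).
- For fixed $t$, we obtain the optimal $O(S\log n/\log S)$ queries in polynomial time for every $q$, including $q=4$ and $q=20$. The same bound holds for weighted hypergraphs of rank $t$ under additive queries (Corollary 1).

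### B. Related Work

Aliasing and peeling underlie the sparse Walsh–Hadamard algorithms of [2], [3]. For $q=2$ and degree $t$, Amrollahi, Zandieh, Kapralov and Krause [4] obtain $O(St\log n)$ evaluations. Erginbas, Kang, Polito and Ramchandran [5] obtain an adaptive bound of the same form in the AND basis.

For fixed $t$ and $q=2$, Choi, Jung and Kim [6] gave an $O(S\log n)$-query algorithm and the lower bound $\Omega(S\log n/\log S)$. Bshouty and Mazzawi [7] proved that $O(S\log n/\log S)$ additive queries determine a weighted hypergraph of fixed rank, without a polynomial-time reconstruction. Choi [8] attained that bound in polynomial time for graphs with arbitrary real weights, which is the case $t=2$. To our knowledge, no polynomial-time algorithm attained it for $t\ge3$, and for growing $t$ the optimal query count was not known even with unlimited computation.

We use several existing ideas. The triangular binary matrices of Section III-A come from the coin-weighing constructions of Lindström [9] and Cantor and Mills [10], in the Fourier form used by Bshouty [11]. Voting across hash tables follows [12], and repeatedly halving the residual sparsity follows [13]. The verification tree of Section IV-B adapts amortized equality testing [14]. Subspace indicators are standard hard instances for sparse Fourier learning [15]. The main new step is Proposition 2, which combines coin weighing with aliasing to recover many sparse spectra of unknown, unequal sizes at constant amortized cost per coefficient.

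## II. Problem Statement

An algorithm may query any $\mathbf m\in\mathbb Z_q^n$ and receives $f[\mathbf m]$ exactly. Queries may depend on earlier answers. The *sample complexity* is the number of queries. Running time counts arithmetic operations and equality tests on complex numbers.

**Assumption 1.** For known integers $S\ge2$ and $1\le t\le n$:

1. At most $S$ coefficients $F[\mathbf k]$ are nonzero.
2. $F[\mathbf k]=0$ whenever the Hamming weight $\|\mathbf k\|_0$ exceeds $t$.

Let $N_t$ be the number of vectors in $\mathbb Z_q^n$ of weight at most $t$. Unmarked logarithms have base $2$, and
$$\Gamma(n,x)=1+\frac{\log n}{\log x}.$$
Unless stated otherwise, $q$ is prime and implied constants depend only on $q$. We use three standard facts.

**(F1) Aliasing.** Let $g$ on $\mathbb Z_q^a$ have transform $G$, and let $\mathbf A\in\mathbb Z_q^{a\times \beta}$. The transform of $\boldsymbol\ell\mapsto g[\mathbf A\boldsymbol\ell+\mathbf d]$ at $\mathbf j$ is
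$$\sum_{\mathbf u:\ \mathbf A^{\mathrm T}\mathbf u=\mathbf j}G[\mathbf u]\,\omega^{\langle\mathbf u,\mathbf d\rangle}.$$
For uniform $\mathbf A$, two distinct frequencies share a bin with probability $q^{-\beta}$.

**(F2) Uncertainty.** A nonzero function with an $s$-sparse transform is nonzero on at least a $1/s$ fraction of its domain. Indeed, if this fraction is $\alpha$, then $\|g\|_\infty\le\sqrt s\,\|G\|_2\le\sqrt{s\alpha}\,\|g\|_\infty$.

**(F3) Voting.** If a procedure returns the exact answer with probability $2/3$, the most frequent output of $O(\log(1/\eta))$ independent runs is correct with probability $1-\eta$.

Every subroutine is halted when it exceeds its stated budget. Its cost bound therefore holds even on inputs that violate its hypotheses.

## III. Algorithm: Multiplexed Offsets

Fix a subsampling matrix $\mathbf M$. The $n$ unit offsets of $q$-SFT, compared with the zero offset, give the columns
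$$W_i[\mathbf u]=\sum_{\mathbf k:\ \mathbf M^{\mathrm T}\mathbf k=\mathbf u}F[\mathbf k]\,(\omega^{k_i}-1),\qquad i\in[n].\tag{1}$$
Under Assumption 1, these columns have at most $St$ nonzero entries in total. We will measure many columns at once. This section develops the three tools needed to separate them again.

### A. Linear Functions

An isolated entry of a vector can be located by $O(1+\log n/\log p)$ measurements with integer weights below $p$. Simulating one weighted measurement by its binary digits costs a factor $\log p$. A triangular construction avoids this loss by simulating many of them together.

**Proposition 1.** *For all sufficiently large $\lambda$ and all $n$, there is a random $\{0,1\}$ matrix with $n$ columns and $O(\lambda\Gamma(n,\lambda))$ rows with the following property. Any fixed $\mathbf v\in\mathbb C^n$ with $\|\mathbf v\|_0\le\lambda$ is recovered from its image with probability at least $1-\lambda^{-8}$. Sampling and decoding take $\mathrm{poly}(\lambda,n)$ time.*

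*Proof.* See Appendix A.

### B. Columns of Unequal Sparsity

Suppose for now that simultaneous offsets act additively. For columns $W_1,\dots,W_n:\mathbb Z_q^a\to\mathbb C$, put $w_i(\mathbf y)=\sum_{\mathbf u}W_i[\mathbf u]\omega^{\langle\mathbf u,\mathbf y\rangle}$, and consider the oracle
$$(\mathbf y,\mathbf d)\longmapsto\sum_i d_i\,w_i(\mathbf y),\qquad \mathbf y\in\mathbb Z_q^a,\quad \mathbf d\in\{0,1\}^n.\tag{2}$$

We alias each column into many more buckets than it has entries. A constant number of such tables locates almost all of its entries. The tables would be too expensive to measure separately. However, each bucket is a sparse vector *across columns*, so Proposition 1 measures them together at a cost proportional to the number of occupied cells.

No single table size suits every column. We therefore work from sparse columns to dense ones, in stages arranged so that each column incurs its full cost only a constant number of times.

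**Proposition 2.** *There is a constant $C_0\ge3$ such that the following holds. Let $B=q^a$, let $1\le\sigma\le B/C_0$, and suppose $\sum_i\|W_i\|_0\le\sigma$. With probability at least $2/3$, all columns can be recovered from*
$$O\big(B(\sigma/B)^{1/16}\,\Gamma(n,B)\big)$$
*queries to (2), in $\mathrm{poly}(B,n)$ time.*

*Proof.* See Appendix B.

### C. Interactions Between Offsets

Offsets fail to add when a frequency involves several shifted coordinates. We then face a function
$$\varphi(\mathbf y,\mathbf d)=\sum_{\mathbf u\in\mathbb Z_q^a}\ \sum_{I\subseteq[n]}\Phi[\mathbf u,I]\,\omega^{\langle\mathbf u,\mathbf y\rangle}\prod_{i\in I}d_i,\qquad\mathbf d\in\{0,1\}^n.\tag{3}$$
We remove its terms in decreasing order of $|I|$. Finite differences reduce degree $r$ to Proposition 2 at a cost exponential in $r$. This is affordable if the number of terms decays fast enough with $r$.

**Proposition 3.** *There is a constant $z\ge2$ such that the following holds. Let $B=q^a$, and suppose*
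$$\sum_{(\mathbf u,I):\ \Phi[\mathbf u,I]\ne0}z^{|I|}\le B.$$
*With probability at least $2/3$, all $\Phi[\mathbf u,I]$ with $I\ne\emptyset$ can be recovered from $O(B\,\Gamma(n,B))$ queries to $\varphi$, in $\mathrm{poly}(B,n)$ time.*

*Proof.* See Appendix C.

## IV. Algorithm: Bounded Degree

The algorithm works in rounds. A round receives a function of degree at most $t$, a real sparsity bound $s\ge1$, and a small parameter $\epsilon$. It aims to halve the sparsity bound. Within a round, $f$ denotes the current residual.

### A. Subsampling and Aliasing

Choose $B=q^a$ with $s/\epsilon\le B<qs/\epsilon$, and a uniform $\mathbf M\in\mathbb Z_q^{n\times a}$. A *probe* at $\mathbf d$ uses $B$ queries and (F1) to compute, for every bin $\mathbf u$,
$$U_{\mathbf u}(\mathbf d)=\sum_{\mathbf k:\ \mathbf M^{\mathrm T}\mathbf k=\mathbf u}F[\mathbf k]\,\omega^{\langle\mathbf k,\mathbf d\rangle}.$$
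A bin is a *singleton* if it contains one nonzero coefficient and a *multi-ton* if it contains more.

Let $P$ be the least power of two with $P\ge(1+z)^5t$, and set $\tau=s/(8P)$. Divide the coordinates into chunks of size $P$, padding the last chunk with dummy coordinates. Distribute each chunk among $P$ *groups* by an independent uniform bijection. Each group has at most $\lceil n/t\rceil$ coordinates, and a typical frequency meets it in few of them.

### B. Bin Detection

**Screening.** Declare a bin *live* if $U_{\mathbf u}(\mathbf 0)\ne0$ and
$$U_{\mathbf u}(\mathbf d)\,U_{\mathbf u}(\mathbf d')=U_{\mathbf u}(\mathbf 0)\,U_{\mathbf u}(\mathbf d+\mathbf d')\tag{4}$$
for each of $P$ independent uniform pairs $\mathbf d,\mathbf d'\in\mathbb Z_q^n$. Every singleton passes.

**Reading a group.** For a group $g$, the function $f[\mathbf M\mathbf y+\mathbf d]$, with $\mathbf d$ binary and supported on $g$, has the form (3). This follows from
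$$\omega^{k_id_i}=1+(\omega^{k_i}-1)d_i.\tag{5}$$
Its coefficients $\Phi[\mathbf u,\{i\}]$ are exactly the entries (1).

The routine $\mathrm{Read}(g,h)$ first adds unused coordinates to $\mathbf y$, so that its domain has size between $2^hB$ and $q2^hB$. It applies Proposition 3, amplified by (F3) to error probability $\epsilon2^{-5h}$. For each live bin $\mathbf u$ and each $i\in g$, it then sets $\hat k_{\mathbf u,i}$ to the solution of
$$U_{\mathbf u}(\mathbf 0)\,(\omega^{\hat k_{\mathbf u,i}}-1)=\Phi[\mathbf u,\{i\}],$$
or to $0$ if there is none. A successful call is correct on every live singleton.

**Verification.** Reading every group with error probability $1/t$ would cost an extra factor $\log t$. Instead, we place the groups at the leaves of a complete binary tree and test larger unions with greater confidence. Algorithm 1 gives the details.

### C. Peeling Decoder

**Algorithm 1: one round with parameters $(s,\epsilon)$.**

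1. Choose $\mathbf M$ and the groups, and screen the bins.
2. Run $\mathrm{Read}(g,0)$ for every group $g$.
3. Process the internal nodes in increasing order of height. At a node $v$ of height $h\ge1$:
   - Make $5h+\lceil\log(1/\epsilon)\rceil$ probes at independent uniform offsets $\mathbf d$ supported on the coordinates below $v$.
   - Flag a live bin if $U_{\mathbf u}(\mathbf d)\ne U_{\mathbf u}(\mathbf 0)\,\omega^{\langle\hat{\mathbf k}_{\mathbf u},\mathbf d\rangle}$ for some probe.
   - If at most $\tau$ bins are flagged, remove them from the live set. Otherwise, run $\mathrm{Read}(g,h)$ for every group below $v$.
4. For each live bin with $\|\hat{\mathbf k}_{\mathbf u}\|_0\le t$, output the coefficient $U_{\mathbf u}(\mathbf 0)$ at frequency $\hat{\mathbf k}_{\mathbf u}$.

The full decoder runs rounds $j=0,\dots,\lfloor\log S\rfloor$ with $s=S2^{-j}$ and $\epsilon=c/(j+1)^2$, for a small constant $c$. It subtracts all earlier outputs from each oracle answer and returns the sum of the outputs.

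**Theorem 1 (Bounded-Degree Decoder Performance).** *Fix a prime $q$. For every $f$ satisfying Assumption 1, the decoder returns $F$ exactly with probability at least $2/3$. It uses*
$$O\Big(St\Big(1+\frac{\log(n/t)}{\log S}\Big)\Big)$$
*exact queries and $\mathrm{poly}(S,n)$ time.*

*Proof.* See Appendix D.

For fixed degree, primality is unnecessary. Recall that an *additive query* to a weighted hypergraph returns the total weight of the edges inside a chosen vertex set.

**Corollary 1.** *Fix $t\ge1$ and any integer $q\ge2$, and let $n\ge2$ and $2\le S\le N_t$. Every $f$ satisfying Assumption 1 can be recovered with probability at least $2/3$ from $O_{q,t}(S\log n/\log S)$ exact queries in polynomial time. The same holds, with additive queries, for hypergraphs on $n$ vertices with at most $S$ edges, each of size at most $t$ and of arbitrary nonzero complex weight.*

*Proof.* Put $\ell=\lceil\log q\rceil$ and substitute $m_i=\sum_{j<\ell}2^jx_{ij}\bmod q$, with binary $x_{ij}$. Every binary string gives a valid query, and every letter is represented. Each character of $f$ depends on at most $t\ell$ bits. The resulting function therefore has Walsh degree at most $t\ell$ and sparsity at most $2^{t\ell}S$.

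Apply Theorem 1 over $\mathbb Z_2$. The query bound follows because $\log S=O_{q,t}(\log n)$. To obtain $F$, replace $x_{ij}$ by the $j$th binary digit of $m_i$. Each recovered Walsh term then depends on at most $t$ letters and can be expanded directly.

For hypergraphs, the oracle is $\sum_e w_e\prod_{i\in e}x_i$. It has Walsh degree at most $t$ and sparsity at most $2^tS$, and the edge weights follow by expanding its Walsh terms. ∎

## V. Lower Bounds

**Theorem 2.** *Fix an integer $q\ge2$, and let $2\le S\le N_t$. Suppose an algorithm makes at most $Q$ queries and recovers each $f$ satisfying Assumption 1 with probability at least $2/3$.*

1. *$Q=\Omega(S\log N_t/\log S)$, where $\log N_t\ge t\max\{1,\log(n/t)\}$.*
2. *If $q$ is prime and $t\ge2\log_qS$, then $Q=\Omega(St)$.*
3. *If $t\ge2\log_qS$ and the algorithm is nonadaptive or deterministic, then $Q=\Omega(St\log(2n/t))$.*

*Proof.* See Appendix E. Part 1 is the usual counting argument.

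**Corollary 2.** *Let $2\le S\le N_t$. For fixed prime $q$, the randomized sample complexity is*
$$\Theta\Big(St\Big(1+\frac{\log(n/t)}{\log S}\Big)\Big)$$
*if $t\ge2\log_qS$, or if $S\le n^C$ for a fixed $C$, on which the constants may depend. For fixed $t$, any fixed $q\ge2$ and $n\ge2$, it is $\Theta(S\log n/\log S)$.*

*Proof.* The upper bounds are Theorem 1 and Corollary 1. If $t\ge2\log_qS$, combine parts 1 and 2 of Theorem 2. If instead $t<2\log_qS$ and $S\le n^C$, then $t=O(\log n)$. Hence $\log N_t=\Omega(t\log n)=\Omega(t\log S)$, and part 1 gives both terms. Part 1 also gives the fixed-degree bound. ∎

## VI. Conclusion and Future Work

Over a fixed prime alphabet, we have determined the noiseless sample complexity up to constants for every degree and every polynomial sparsity, and attained it in polynomial time. Once $S\ge n^{\Omega(1)}$, the cost is $O(t)$ evaluations per coefficient.

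Three limitations remain. For composite $q$, our bound has a factor exponential in $t$, so it is optimal only at fixed degree. When $S$ is superpolynomial in $n$ and $t<2\log_qS$, our upper and lower bounds need not match. Finally, we prove no tolerance to noise, and the constants are too large for direct use. A stable version at high signal-to-noise ratio would be the natural next step.

## Appendix

### A. Proof of Proposition 1

Choose an even $a$ with $\sqrt\lambda\le2^a<4\sqrt\lambda$. Put $p=2^{a/2-1}\ge\lambda^{1/4}/2$ and $\mu=4\sqrt\lambda$.

**Integer measurements.** We first construct a matrix $\mathbf E$ with entries in $\{0,\dots,p-1\}$ and $O(\mu\Gamma(n,\lambda))$ rows. It recovers any fixed $\mu$-sparse vector with error probability at most $\lambda^{-9}$.

A *test* on a set $J$ of indices has the following rows, all zero outside $J$:

- a row of ones;
- one row for each base-$p$ digit of the index;
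- fifty rows of independent uniform entries.

This is $O(\Gamma(n,\lambda))$ rows. The decoder processes tests in order, subtracting the entries already found. The first two kinds of rows suggest at most one index in $J$ and a value for it. The decoder accepts this candidate if it also explains the fifty random rows.

If the residual has exactly one nonzero entry in $J$, that entry is found. A candidate that differs from the residual on $J$ is accepted with probability at most $p^{-50}=O(\lambda^{-12})$.

Let $w$ run through the powers of two, from the least one that is at least $\mu$ down to $1$. For each $w$, use $C(w+\log\lambda)$ independent tests, each containing every index independently with probability $1/w$. While the residual has $r\in(w/2,w]$ nonzero entries, a test isolates one with probability
$$\frac rw\Big(1-\frac1w\Big)^{r-1}\ge\frac1{2e}.$$
For a large constant $C$, and barring false acceptances, a Chernoff bound shows that these tests reduce the sparsity to at most $w/2$, except with probability $\lambda^{-10}$. There are $O(\mu)$ tests in total. A union bound proves the claim about $\mathbf E$.

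**Binary measurements.** Assign each index $i$ an independent uniform set $H_i$ from
$$\mathcal H=\{H\subseteq[a]:|H|\ge a/2\}.$$
Let $\mathbf v^H$ be the restriction of $\mathbf v$ to the indices assigned to $H$. Since $|\mathcal H|\ge\sqrt\lambda/2$, every $\mathbf v^H$ is $\mu$-sparse except with probability $e^{-\Omega(\sqrt\lambda)}$.

For $H\in\mathcal H$ and $0\le\nu<p$, let $\psi_{H,\nu}:\{0,1\}^a\to\{0,1\}$ indicate that $\mathbf x_H$ is among the first $\nu$ even-weight strings on $H$. There are $2^{|H|-1}\ge p$ such strings. The Walsh transform of $\psi_{H,\nu}$ is supported on subsets of $H$, and its value at $H$ is $\nu2^{-|H|}$.

The binary matrix has one row for each pair $(l,\mathbf x)$, where $l$ is a row of $\mathbf E$ and $\mathbf x\in\{0,1\}^a$. Its entry in column $i$ is $\psi_{H_i,E_{li}}(\mathbf x)$. The number of rows is $O(2^a\mu\Gamma(n,\lambda))=O(\lambda\Gamma(n,\lambda))$.

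For each $l$, take the Walsh transform of the measurements in $\mathbf x$. Its value at $H\in\mathcal H$ is
$$2^{-|H|}(\mathbf E\mathbf v^H)_l+\sum_{i:\ H_i\supsetneq H}v_i\,\widehat{\psi_{H_i,E_{li}}}(H).$$
Process the sets $H$ in decreasing order of size. The second term is then known, so we obtain $\mathbf E\mathbf v^H$ and decode it. The matrix $\mathbf E$ is independent of the sets $H_i$. A union bound over fewer than $4\sqrt\lambda$ sets finishes the proof. ∎

### B. Proof of Proposition 2

We need a standard single-column algorithm.

**Lemma 1.** *For $1\le s\le B=q^a$, a transform on $\mathbb Z_q^a$ with at most $s$ nonzero entries can be recovered with probability at least $2/3$ from $O(s\log(2B/s))$ evaluations, in $\mathrm{poly}(B)$ time.*

*Proof.* At step $j\ge0$, suppose the residual has at most $s_j=s2^{-j}$ nonzero entries. Alias it independently $K$ times into between $16s_j$ and $16qs_j$ buckets. Estimate each coefficient by the most frequent value among its $K$ buckets. Each estimate is wrong with probability at most $2^K16^{-K/2}=2^{-K}$.

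Take $K=\lceil\log(B/s)\rceil+2j+5$. By Markov's inequality, subtracting the estimates leaves more than $s_{j+1}$ entries with probability at most $2^{-j-4}$. Stop when $s_j<1$, and sum the costs and error probabilities. ∎

Write $s_i=\|W_i\|_0$. We maintain estimates $\hat W_i$, initially zero. The first stage has parameter $L=B^{1/8}$, and each later stage replaces $L$ by $\sqrt L$. At a given stage, put $s=B/L^3$ and choose $b=q^\beta$ with
$$B/L^2\le b<qB/L^2.$$
Stop after the first stage with $s\ge\sigma$. Every stage has
$$L\ge(B/\sigma)^{1/8}\ge C_0^{1/8}.\tag{6}$$
This is immediate for the first stage, and a later stage is run only if $B/L^6<\sigma$. By choosing $C_0$, we may therefore assume that $L$ exceeds any required constant.

We show that each stage establishes the following invariant, except with probability $O(1/L)$, provided the previous stages succeeded.

> Every column with $s_i\le s$ is estimated exactly, and every estimate has at most $s$ nonzero entries.

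**Step 1: listing columns.** In the first stage, let $\mathcal L=[n]$.

In a later stage, every wrongly estimated column has $s_i>B/L^6$, so there are at most $L^6$ of them. We construct a list $\mathcal L$ that contains only wrong columns and includes all wrong columns with $s_i\le s$.

Let $K=\lceil14\log L\rceil$. Start with an empty list and draw $\lceil2sK\rceil$ independent uniform points $\mathbf y$. At each point, repeatedly query the residual $\sum_i d_i(w_i-\hat w_i)(\mathbf y)$, with $\mathbf d$ uniform and binary outside $\mathcal L$ and zero on $\mathcal L$. After a nonzero answer, bisect the support of $\mathbf d$ to find an $i$ with $w_i(\mathbf y)\ne\hat w_i(\mathbf y)$, and add it to $\mathcal L$. Move to the next point after $K$ consecutive zero answers.

Consider a wrong column with $s_i\le s$. Its residual is $2s$-sparse. By (F2), it is nonzero at some sampled point except with probability $e^{-K}$. At the first such point, each random query is nonzero with probability at least $1/2$ while $i\notin\mathcal L$. There are at most $L^6$ runs of random queries before $i$ is added, so it is missed there with probability at most $L^62^{-K}$.

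The list is thus correct except with probability $2L^{12}2^{-K}=O(1/L)$. Its cost is
$$O\big(s\log^2L+L^6(\log L+\log n)\big).$$

**Step 2: one shared table.** Choose a uniform $\mathbf A\in\mathbb Z_q^{a\times\beta}$ and independent uniform shifts $\boldsymbol\gamma_i\in\mathbb Z_q^\beta$. For each bucket $\mathbf j$, define $\mathbf v_{\mathbf j}\in\mathbb C^{\mathcal L}$ by
$$v_{\mathbf j}[i]=\sum_{\mathbf u:\ \mathbf A^{\mathrm T}\mathbf u+\boldsymbol\gamma_i=\mathbf j}W_i[\mathbf u].$$
For every binary $\mathbf d$ on $\mathcal L$,
$$\sum_{i\in\mathcal L}d_i\,\omega^{\langle\boldsymbol\gamma_i,\boldsymbol\ell\rangle}w_i(\mathbf A\boldsymbol\ell)=\sum_{\mathbf j}\langle\mathbf d,\mathbf v_{\mathbf j}\rangle\,\omega^{\langle\mathbf j,\boldsymbol\ell\rangle}.$$
The left side costs $q$ queries, one for each value of $\langle\boldsymbol\gamma_i,\boldsymbol\ell\rangle$. Hence $qb$ queries apply the measurement $\mathbf d$ to all buckets at once.

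Condition on $\mathbf A$. The load $\|\mathbf v_{\mathbf j}\|_0$ is a sum of independent Bernoulli variables. Its mean $\mu$ does not depend on $\mathbf j$, and
$$b\mu\le\sum_{i\in\mathcal L}\min\{s_i,b\},\qquad \mu\le L^2.\tag{7}$$
Except with probability $e^{-\Omega(L)}$, a fixed bucket has load between $\mu/2-L$ and $2\mu+L$. For a fixed pair $(\mathbf u,i)$, conditioning also on $\boldsymbol\gamma_i$ gives the upper bound $2\mu+L+1$ for the bucket $\mathbf A^{\mathrm T}\mathbf u+\boldsymbol\gamma_i$.

We estimate the unknown load from bucket $\mathbf 0$. For $\lambda=L,2L,4L,\dots$, apply $\lceil L\rceil$ measurements with independent Bernoulli$(1/\lambda)$ entries. Let $\hat\lambda$ be the first $\lambda$ for which at most a quarter of the answers are nonzero.

If $\|\mathbf v_{\mathbf 0}\|_0\le\lambda/8$, an answer is nonzero with probability at most $1/8$. If $\|\mathbf v_{\mathbf 0}\|_0>\lambda$, it is nonzero with probability at least $(1-e^{-2})/2>0.4$. To see this, sample at rate $2/\lambda$ and then retain each sampled index by a fair coin. Except with probability $e^{-\Omega(L)}$, we therefore try $O(\log L)$ values and obtain
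$$\|\mathbf v_{\mathbf 0}\|_0\le\hat\lambda\le16\|\mathbf v_{\mathbf 0}\|_0+L.$$
Together with the load bounds, this gives $2\mu+L+1\le10\hat\lambda=O(\mu+L)$.

Apply a fresh matrix from Proposition 1, with sparsity $10\hat\lambda$, to all buckets. Any fixed bucket, and likewise the bucket of any fixed pair $(\mathbf u,i)$, is decoded correctly except with probability $O(L^{-8})$. Except with probability $e^{-\Omega(L)}$, the table costs
$$O\big(b(\mu+L\log L)\,\Gamma(|\mathcal L|,L)\big)\tag{8}$$
queries. If $\mathcal L$ is empty, no table is needed.

**Step 3: decoding the columns.** Build $41$ independent tables. For $i\in\mathcal L$, replace $\hat W_i[\mathbf u]$ by the most frequent decoded value of $v_{\mathbf A^{\mathrm T}\mathbf u+\boldsymbol\gamma_i}[i]$.

If $s_i\le s$, another entry of that column collides with $\mathbf u$ with probability at most $s/b\le1/L$. One table is therefore wrong with probability at most $2/L$. The vote is wrong with probability at most
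$$2^{41}(2/L)^{21}\le L^{-20}.$$

In the first stage, at most $B^2=L^{16}$ pairs $(\mathbf u,i)$ belong to nonzero columns. A union bound handles all such columns with $s_i\le s$. There are also only $O(L^6)$ buckets, so all are decoded correctly except with probability $O(L^{-2})$. In that event, every zero column is estimated as zero.

In a later stage, Markov's inequality shows that a listed column with $s_i\le s$ has more than $B/L^8$ errors with probability at most $L^{-12}$. Apply Lemma 1 separately to the residual of each listed column, with sparsity $B/L^8$ and error probability amplified to $L^{-7}$, and add the result to its estimate. This costs $O(BL^{-2}\log^2L)$ queries in total. It corrects all listed columns with $s_i\le s$, except with probability $O(1/L)$.

Finally, reset to zero every estimate with more than $s$ entries. This establishes the invariant. By (6) and the repeated square roots, the error probabilities sum to less than $1/3$ for large $C_0$. After the last stage, all columns are correct.

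**Total cost.** The factor $\Gamma(|\mathcal L|,L)$ in (8) is $O(\Gamma(n,B))$ in the first stage and $O(1)$ afterwards. Later stages have $L\le B^{1/16}$. Thus all costs of a stage, apart from the term $b\mu$, are $O(BL^{-1/2}\Gamma(n,B))$. By (6), they sum to $O(B(\sigma/B)^{1/16}\Gamma(n,B))$.

It remains to sum (7). Fix a column $i$. The first stage charges it at most $s_i$. Stages with $b\le s_i$ charge it $O(s_i)$ in total, since $b$ grows at least geometrically.

If a later stage lists the column and has $b>s_i$, then
$$B/L^6<s_i<qB/L^2.$$
Since $L\ge q$, this implies $L<B/s_i<L^6$, which holds in at most three stages. The column is therefore charged $O(s_i)$ overall. Summing over columns gives $O(\sigma)$, and $\sigma\le B(\sigma/B)^{1/16}$. ∎

### C. Proof of Proposition 3

Call a pair $(\mathbf u,I)$ with a nonzero coefficient a *term of size* $|I|$. There are at most $Bz^{-r}$ terms of size $r$. Process $r=\lfloor\log_zB\rfloor,\dots,1$, assuming that all larger terms have been subtracted exactly. Subtracting terms of size $r$ does not change coefficients of smaller size. Below, $\varphi$ and $\Phi$ refer to the residual.

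**One trial.** Color the coordinates independently and uniformly with $r$ colors. Choose independent uniform $\boldsymbol\gamma_i\in\mathbb Z_q^a$. A term of size $r$ is *colorful* if it has one coordinate $i_l$ of each color $l$. This has probability $r!/r^r\ge e^{-r}$.

For binary vectors $\mathbf d^l$ supported on color $l$, inclusion–exclusion gives
$$\sum_{J\subseteq[r]}(-1)^{r-|J|}\,\varphi\Big(\mathbf y,\sum_{l\in J}\mathbf d^l\Big)=\sum_{(\mathbf u,I)\text{ colorful}}\Phi[\mathbf u,I]\,\omega^{\langle\mathbf u,\mathbf y\rangle}\prod_{l=1}^r d^l_{i_l}.\tag{9}$$
The right side is linear in each $\mathbf d^l$. We can therefore evaluate it with $(2q)^r$ queries when the entries of the $\mathbf d^l$ are zero or powers of $\omega$.

Give a colorful term the label $\mathbf u'=\mathbf u+\sum_{i\in I}\boldsymbol\g_i$, where $\boldsymbol\g_i$ denotes the shift $\boldsymbol\gamma_i$. For each color $l$, let $W^l_i[\mathbf u']$ be the sum of the coefficients of colorful terms with label $\mathbf u'$ and $i_l=i$. In (9), use entries $d_i\omega^{\langle\boldsymbol\gamma_i,\mathbf y\rangle}$ on color $l$, and entries $\omega^{\langle\boldsymbol\gamma_i,\mathbf y\rangle}$ on the other colors. This simulates oracle (2) for $W^l$.

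Recover $W^1,\dots,W^r$ by Proposition 2. Whenever a label $\mathbf u'$ has exactly one nonzero entry in each $W^l$, say at $i_l$, output and subtract the term
$$\Big(\mathbf u'-\sum_l\boldsymbol\gamma_{i_l},\ \{i_1,\dots,i_r\}\Big)$$
with coefficient $W^1_{i_1}[\mathbf u']$.

**Progress.** Suppose the calls succeed, and let $X\le B/3$ be the number of residual terms of size $r$. Two distinct colorful terms have the same label with probability at most $1/B$. Indeed, equal sets $I$ give different labels, and different sets give a uniform difference of labels.

A colorful term with its own label is removed. A label shared by several terms creates at most one new term. The count consequently changes by at most
$$-\#\{\text{colorful terms}\}+\tfrac32\,\#\{\text{colorful terms sharing a label}\}.$$
Its new expectation is at most $\theta X$, where $\theta=1-e^{-r}/2$.

**Schedule.** In trial $j\ge0$, use the sparsity bound
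$$\sigma_j=20\cdot2^rBz^{-r}\theta^j,$$
and stop when $\sigma_j<1$. Taking $z\ge40C_0$ ensures $\sigma_j\le B/C_0$.

Consider the process in which all calls return correct answers, and let $X_j$ be its count before trial $j$. Stop it the first time $X_j>\sigma_j$. Then $X_j\theta^{-j}$ is a nonnegative supermartingale. The maximal inequality bounds the probability that the schedule is ever violated by $2^{-r}/20$. If it is never violated, all terms of size $r$ are removed.

Amplify each call in trial $j$ to error probability $2^{-r}/(20r(j+1)^2)$. The total error probability, over all $r$ and $j$, is less than $1/3$. The cost of size $r$ is
$$O\Big(r(2q)^rB\,\Gamma(n,B)\sum_{j\ge0}\big(r+\log(j+2)\big)(\sigma_j/B)^{1/16}\Big)\le C_1^r\,z^{-r/16}B\,\Gamma(n,B),$$
where $C_1$ depends only on $q$. Taking also $z\ge(2C_1)^{16}$ makes these costs summable. There are $O(e^r\log B)$ trials of size $r$, so the running time is polynomial. ∎

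### D. Proof of Theorem 1

Write $\Gamma_*=\Gamma(\lceil n/t\rceil,B)$. We show that, except with probability $O(\epsilon)$, Algorithm 1 leaves at most $s/2$ nonzero coefficients and uses
$$O\big(PB\,\Gamma_*\log(1/\epsilon)\big)\tag{10}$$
queries. Step 4 ensures that the residual still has degree at most $t$.

**Screening.** Let $r_{\mathbf u}$ be the number of coefficients in bin $\mathbf u$, and put $X=\sum_{\mathbf u}r_{\mathbf u}(r_{\mathbf u}-1)$. By (F1), $\mathbb EX\le s^2/B\le\epsilon s$.

For a multi-ton with $r$ coefficients, the difference of the two sides of (4) has an $r^2$-sparse transform as a function of $(\mathbf d,\mathbf d')$. It is nonzero, since its coefficient at distinct frequencies $(\mathbf k,\mathbf k')$ in the bin is $F[\mathbf k]F[\mathbf k']$. By (F2), the bin survives with probability at most
$$e^{-P/r^2}\le r^2/P\le2r(r-1)/P.$$
The expected number of live multi-tons is thus at most $2\epsilon s/P$. By Markov's inequality, the event
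$$\mathcal E=\{X\le s/4,\text{ and at most }\tau/2\text{ multi-tons pass screening}\}$$
has probability $1-O(\epsilon)$.

**Reliability of Read.** For a group $g$, put
$$\Lambda_g=\frac1s\sum_{\mathbf k:\ F[\mathbf k]\ne0}(1+z)^{|\operatorname{supp}\mathbf k\,\cap\, g|}.$$
By (5), the weighted term count in Proposition 3 is at most $s\Lambda_g$.

The group contains an independent uniform coordinate from each chunk. Each intersection size above is therefore a sum of independent Bernoulli variables, with mean at most $t/P$. Convexity gives
$$\mathbb E\Lambda_g^5\le\exp\big((1+z)^5t/P\big)\le e.$$
The hypothesis of Proposition 3 holds in $\mathrm{Read}(g,h)$ whenever $\Lambda_g\le2^h/\epsilon$. Hence that call fails with probability $O(\epsilon2^{-5h})$. We use this unconditional bound for every potential call, whether or not it is executed. A call costs
$$O\big(2^h(h+\log(1/\epsilon))B\,\Gamma_*\big).$$

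**Verification.** Call a node *bad* if, just after it is processed, more than $\tau/4$ live singletons have an incorrect estimate on its coordinates. We claim that a node of height $h$ is bad with probability $O(\epsilon2^{-4h})$. For leaves, this follows from the preceding paragraph.

At an internal node, condition on the past. Suppose $w>0$ live singletons are wrong on its coordinates, and let $Y$ count those that are not flagged. Each probe misses a nonzero error vector with probability $1/q$. Thus
$$\mathbb EY\le w\,\epsilon2^{-5h}.$$
If the node is bad without rereading, then $Y>\tau/4$ and $w-Y\le\tau$, so $Y>w/5$. This has probability at most $5\epsilon2^{-5h}$. If it is bad after rereading, one of its $2^h$ calls has failed. That has probability $O(\epsilon2^{-4h})$, proving the claim.

**Cost.** On $\mathcal E$, a node whose children are not bad flags at most $\tau/4+\tau/4+\tau/2=\tau$ bins. It therefore does not reread. The expected rereading cost, multiplied by the indicator of $\mathcal E$, is at most
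$$\sum_{h\ge1}\frac P{2^h}\cdot O(\epsilon2^{-4h})\cdot2^h\cdot O\big(2^h(h+\log(1/\epsilon))B\,\Gamma_*\big)=O\big(\epsilon PB\,\Gamma_*\log(1/\epsilon)\big).$$
By Markov's inequality, rereading fits within (10) except with probability $O(\epsilon)$. Screening and the initial reads also fit within (10). So do the verification probes, since $\sum_{h\ge1}(P/2^h)(h+\log(1/\epsilon))=O(P\log(1/\epsilon))$.

**Remaining coefficients.** Suppose $\mathcal E$ holds and the root is not bad. After subtracting the output, the support consists of at most:

- $X\le s/4$ original coefficients from multi-tons;
- $P\tau=s/8$ coefficients from discarded singletons;
- $2(\tau/4)$ coefficients due to incorrect live singletons;
- $\tau/2$ coefficients introduced by live multi-tons.

The total is at most $s/2$, as required.

**All rounds.** For small enough $c$, the error probabilities $O(c/(j+1)^2)$ sum to at most $1/3$. The last round leaves fewer than one nonzero coefficient, so the output is exact.

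In round $j$, we have $B=O(S2^{-j}(j+1)^2)$ and $B\ge\max\{2,S2^{-j}\}$. It follows that $\log S\le(j+1)\log B$, and hence $\Gamma_*=O((j+1)\Gamma(n/t,S))$. Summing (10), with $P=O(t)$, gives
$$O\Big(St\,\Gamma(n/t,S)\sum_{j\ge0}2^{-j}(j+1)^3\log(j+2)\Big)=O\big(St\,\Gamma(n/t,S)\big).$$
All tables and explicitly subtracted expansions have size polynomial in $S$ and $n$, which gives the time bound. ∎

### E. Proof of Theorem 2

For each uniform distribution of inputs below, we may fix the algorithm's random choices while preserving average success probability at least $2/3$.

**Part 1.** Choose $S$ admissible frequencies and assign each a coefficient in $\{1,\dots,S\}$. There are $\binom{N_t}{S}S^S\ge N_t^S$ such functions. An answer is determined by $q$ integers between $0$ and $S^2$, namely the total coefficients of the powers of $\omega$. Therefore
$$(S^2+1)^{qQ}\ge\tfrac23N_t^S.$$
Also, $N_t\ge\max\{2^t,(n/t)^t\}$. This proves part 1. In particular, $Q=\Omega(S)$ and $Q=\Omega(t)$.

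**Part 2.** Let $a=\lfloor\log_qS\rfloor$ and $r=t-a\ge t/2$. Write the first $t$ coordinates as $(\mathbf x,\mathbf y)\in\mathbb Z_q^r\times\mathbb Z_q^a$. For each of the $q^{ar}$ matrices $\mathbf A$, the indicator of $\mathbf y=\mathbf A\mathbf x$ has sparsity $q^a$ and degree at most $t$.

An answer is determined by the past if its $\mathbf x$ lies in the span of the $\mathbf x$-parts of earlier queries with answer $1$. Among the other queries, at most $r$ can have answer $1$. Their positions determine the whole transcript.

With $Q'=\max\{Q,r\}$, there are thus at most $\sum_{j\le r}\binom{Q'}j\le(eQ'/r)^r$ transcripts. This must be at least $\frac23q^{ar}$, so $Q'=\Omega(rq^a)=\Omega(St)$. Part 1 gives $Q'=O(Q)$.

**Part 3.** Let $a=\lfloor\log_q(S/2)\rfloor$. For $\mathbf w\in\mathbb Z_q^a$, define
$$f_{\mathbf w,\mathbf k}[\mathbf m]=\mathbf 1\{(m_1,\dots,m_a)=\mathbf w\}\,\omega^{\langle\mathbf k,\mathbf m\rangle},$$
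where $\mathbf k$ is supported on the other coordinates and has weight at most $t-a$. These functions have degree at most $t$ and sparsity at most $S/2$. The number $R$ of choices of $\mathbf k$ satisfies $\log R=\Omega(t\log(2n/t))$.

For a nonadaptive algorithm, at least three quarters of the prefixes $\mathbf w$ occur in at most $4Q/q^a$ queries. Each such query has $q$ possible answers, and all other queries return zero. Its average success probability is therefore at most
$$\frac14+\frac{q^{4Q/q^a}}{R}.$$
This gives $Q\ge\Omega(S\log R)-O(S)$. Combining it with $Q=\Omega(S)$ proves the bound.

For a deterministic algorithm, consider its queries on the zero function. Some prefix $\mathbf w$ occurs in at most $Q/q^a$ of them. If $q^{Q/q^a}<R$, two distinct functions $f_{\mathbf w,\mathbf k}$ and $f_{\mathbf w,\mathbf k'}$ agree on every query. Their difference satisfies Assumption 1 and is indistinguishable from zero. Hence $Q\ge q^a\log_qR$, as required. ∎

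## References

[1] Y. E. Erginbas, J. S. Kang, A. Aghazadeh and K. Ramchandran, "Efficiently computing sparse Fourier transforms of $q$-ary functions," arXiv:2301.06200, 2023.

[2] R. Scheibler, S. Haghighatshoar and M. Vetterli, "A fast Hadamard transform for signals with sublinear sparsity in the transform domain," *IEEE Trans. Inf. Theory*, 2015.

[3] X. Li, J. K. Bradley, S. Pawar and K. Ramchandran, "SPRIGHT: A fast and robust framework for sparse Walsh–Hadamard transform," arXiv:1508.06336, 2015.

[4] A. Amrollahi, A. Zandieh, M. Kapralov and A. Krause, "Efficiently learning Fourier sparse set functions," *NeurIPS*, 2019.

[5] Y. E. Erginbas, J. S. Kang, E. Polito and K. Ramchandran, "Adaptive sparse Möbius transforms for learning polynomials," arXiv:2602.06246, 2026.

[6] S.-S. Choi, K. Jung and J. H. Kim, "Almost tight upper bound for finding Fourier coefficients of bounded pseudo-Boolean functions," *J. Comput. Syst. Sci.*, 2011.

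[7] N. H. Bshouty and H. Mazzawi, "Optimal query complexity for reconstructing hypergraphs," *STACS*, 2010.

[8] S.-S. Choi, "Polynomial time optimal query algorithms for finding graphs with arbitrary real weights," *COLT*, 2013.

[9] B. Lindström, "On a combinatorial problem in number theory," *Canad. Math. Bull.*, 1965.

[10] D. G. Cantor and W. H. Mills, "Determination of a subset from certain combinatorial properties," *Canad. J. Math.*, 1966.

[11] N. H. Bshouty, "Optimal algorithms for the coin weighing problem with a spring scale," *COLT*, 2009.

[12] M. Charikar, K. Chen and M. Farach-Colton, "Finding frequent items in data streams," *ICALP*, 2002.

[13] H. Hassanieh, P. Indyk, D. Katabi and E. Price, "Nearly optimal sparse Fourier transform," *STOC*, 2012.

[14] T. Feder, E. Kushilevitz, M. Naor and N. Nisan, "Amortized communication complexity," *SIAM J. Comput.*, 1995.

[15] I. Haviv and O. Regev, "The list-decoding size of Fourier-sparse Boolean functions," *ACM Trans. Comput. Theory*, 2016.
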